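# A Short Proof of the Learning Bound for Imitation-Regularized Offline Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning in contextual bandits when the action probabilities were not logged. The statistical learning bound of Ma, Wang and Narayanaswamy [1] says that minimizing the reward-weighted cross-entropy (CE) attains the best policy improvement lower bound in a finite class $\Pi$, up to an error $O((\log D+\log(|\Pi|/\delta))/\sqrt n)$, where $D$ is a $\chi^2$-divergence. We prove this improvement guarantee for every $n$, with explicit constants, from one scalar inequality, Markov's inequality and a union bound. The original statement also contains an intermediate inequality. We prove it whenever the guarantee is nonvacuous, and show by example that it can otherwise fail for every universal constant. The remaining theorems of [1], and its diagnosis of confounding by policy imitation (IML), are proved in a few lines by classical arguments.

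## 1 Introduction

A policy can be learned from logged bandit data with or without the logged action probabilities. Inverse probability weighted estimation (IPWE) [2] needs them. Reward-weighted CE does not, and Ma et al. [1] justify it by a finite-sample bound on the improvement of the learned policy (their Theorem 4).

That bound is the only finite-sample guarantee for a learned policy in [1], and we treat it as the main theorem. Its proof is sketched there in three steps: an exponential tail lemma, a concentration result that is left unstated, and uniform convergence over the class. We know of no later complete proof. The usual way to finish the sketch is Bernstein's inequality for sub-exponential variables. However, this *multiplies* $\log D$ by $\sqrt{\log(|\Pi|/\delta)}$, whereas the theorem asserts a sum.

**Table 1: Ingredients and outcome of the two arguments**

| | Sketch in [1], completed by Bernstein | This paper |
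|---|---|---|
| tail lemma | needed | not needed |
| concentration theorem | needed | not needed |
| uniform convergence | needed | not needed |
| how $\log D$ enters | as a factor | as a summand |

In this paper, we directly bound the probability that a bad policy beats the best one on the sample (Theorem 1). The complete proof is in Appendix B and takes about a page.

One correction is unavoidable. The bound in [1] is a chain of two inequalities, and with a universal constant the second is false (Section 5). We repair it by flooring the middle term at $-1$, the worst possible improvement. This leaves the guarantee on the policy unchanged. It also leaves the whole chain unchanged whenever that guarantee says anything.

Finally, the abstract of [1] gives first place to a different result, which links IML underfitting to confounding or misspecification. We prove that result in full, together with the entropy theorem (Theorem 4). There our argument is the textbook one, and we do not claim to improve on it.

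## 2 Objectives and notation

The $n$ data points are i.i.d. An observed context $x$ and a hidden variable $h$ are drawn first. They are followed by a discrete action $a\sim\mu(\cdot\mid x,h)$ and a reward $r\sim P(\cdot\mid x,h,a)$. As in [1], rewards lie in $[0,R]$, and we rescale so that $R=1$.

For a policy $\pi$, write $w_\pi=\pi(a\mid x)/\mu(a\mid x,h)$. Summing over the actions with $\mu>0$ gives
$$\mathbb E_\mu w_\pi\le1,\qquad \mathbb E_\mu[w_\pi r]\le\mathbb E_\pi r. \tag{1}$$
Both are equalities if $\mu$ gives every candidate action positive probability.

**Policy improvement** and its logarithmic lower bound are
$$\Delta(\pi)=\mathbb E_\pi r-\mathbb E_\mu r,\qquad J(\pi)=\mathbb E_\mu[r\log w_\pi].$$

**The learned policy** $\pi^*$ is any minimizer, over a finite class $\Pi$, of
$${\rm CE}(\pi;r)=-\frac1n\sum_{i=1}^n r_i\log\pi(a_i\mid x_i).$$
Theorem 4 of [1] prints "argmax", a sign slip, since the CE loss is minimized elsewhere in that paper.

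**The parameters** of the bound are, for $\delta\in(0,1)$,
$$J^\circ=\max_{\pi\in\Pi}J(\pi),\qquad D=\max_{\pi\in\Pi}\mathbb E_\mu[1/w_\pi],\qquad L=\log\frac{|\Pi|}{\delta}.$$
Here $\mathbb E_\mu[1/w_\pi]=\mathbb E_\pi[(\mu/\pi)^2]$ is $D_{\chi^2}(\mu\|\pi)$ as defined in [1, Appendix C]. We assume $D<\infty$, since otherwise the error term is infinite. By (1) and $w+1/w\ge2$, we have $D\ge1$. We also write
$$b=2+2\log(1+D).$$

In this notation, [1] states that with probability $1-\delta$,
$$\Delta(\pi^*)\ \ge\ J(\pi^*)\ \ge\ J^\circ-C\,\frac{\log D+L}{\sqrt n}. \tag{2}$$

## 3 Main results

### 3.1 Policy improvement without logged probabilities

**Theorem 1 (Statistical learning bound).** *Let $\varepsilon=(8\log D+32L)/\sqrt n$. For every $n\ge1$, with probability at least $1-\delta$,*
$$\Delta(\pi^*)\ \ge\ \max\{J(\pi^*),-1\}\ \ge\ J^\circ-\varepsilon .$$

Thus the inequality between the two ends of (2) holds with $C=32$ and no further assumption. If $J^\circ-\varepsilon>-1$, the floor is inactive and all of (2) holds. If $J^\circ-\varepsilon\le-1$, the guarantee is vacuous, because every policy has $\Delta\ge-1$.

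The idea is that $r\log w_\pi$ has a small positive part, since $\mathbb E_\mu w_\pi\le1$. Its mean therefore controls its absolute mean:
$$\mathbb E_\mu|r\log w_\pi|\le1-J(\pi).$$
A policy with large fluctuations must then have a low objective value, and this deficit pays for the fluctuations. See Appendix B for the proof.

The same proof says what holds without the floor.

**Corollary 2 (Bounds without the floor).** *Each of the following holds with probability at least $1-\delta$.*

*(a) If $J^\circ\ge-1$ (for example, if $\mu\in\Pi$) and $n\ge4L^2$, then $J(\pi^*)\ge J^\circ-\varepsilon$.*

*(b) In all cases, $J(\pi^*)\ge J^\circ-8b\sqrt{L/n}$. Consequently, (2) holds with $C=48\sqrt{\min\{b,L\}}$.*

So (2) is true exactly as printed, for all $n$, if its constant may depend on either $D$ or $|\Pi|/\delta$.

### 3.2 Probability gap and variance

Theorems 1 and 2 of [1] follow from pointwise bounds. Write $w=w_\pi$, and let
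$$K(\pi)=-\mathbb E_\mu\log w_\pi=\mathbb E\,{\rm KL}(\mu\|\pi)$$
be the expected IML loss.

**Lemma 3 (Gap and variance).** *If $\bar w\le w$, then $0\le\mathbb E_\mu[(w-\bar w)r]\le\mathbb E_\mu[1-\bar w]$. If $\mathbb E_\mu w=1$, as assumed in [1], and $|K(\pi)-\mathbb V_\mu(w-1)|\le B$, then*
$$\mathbb V\Bigl(\frac1n\sum_{i=1}^n(w_i-1)r_i\Bigr)\le\frac{2K(\pi)+B}{n}.$$

The proof is in Appendix D.

## 4 IML for diagnosis and exploration

Let $\bar\mu(a\mid x)=\mathbb E[\mu(a\mid x,h)\mid x]$ be the marginalized logging policy. The conditional mutual information between the action and the hidden variable is, by definition,
$$I=I_\mu(a;h\mid x)=\mathbb E_\mu\log(\mu/\bar\mu)=K(\bar\mu).$$

**Theorem 4 (IML diagnosis and entropy increase).** *For every policy $\pi(a\mid x)$,*
$$K(\pi)=I+\mathbb E\,{\rm KL}(\bar\mu\|\pi),\qquad \mathbb EH(\bar\mu)=\mathbb EH(\mu)+I,$$
*where all terms lie in $[0,\infty]$. In particular $K(\pi)\ge I\ge0$, and $K(\pi)=I$ at $\pi=\bar\mu$.*

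The first identity splits the IML loss into a confounding part and a misspecification part, and contains Lemma 6 of [1]. The second is Theorem 7 of [1], in a form that allows infinite entropies. Both are proved in Appendix D.

## 5 Two counterexamples

If $C$ is to be universal, neither hypothesis of Corollary 2(a) can be dropped. In both examples there is a single context, $r\equiv1$, and $C>0$ is arbitrary.

**Example 5 (Poor class, large sample).** There are two actions, and $\mu=(\frac12+\gamma,\frac12-\gamma)$ with $\gamma=C/\sqrt n$. Let $\delta=\Phi(-2C)/2$, where $\Phi$ is the standard normal distribution function. Fix $k>0$ so large that
$$2k>\log(1+e^k)+\log(2/\delta).$$
Let $\Pi$ consist of $\pi_1=(e^k,1)/(1+e^k)$ and $\pi_2=(1,e^k)/(1+e^k)$. Then $D\le1+e^k$, so
$$J(\pi_1)-J(\pi_2)=2\gamma k>C\,\frac{\log D+L}{\sqrt n}.$$
CE selects $\pi_2$ whenever the second action is logged more often than the first. By the central limit theorem, the probability of this tends to $\Phi(-2C)=2\delta$. Hence the second inequality in (2) fails for all large $n$.

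**Example 6 (Realizable class, small sample).** Let $\mu$ be uniform on $2n$ actions and let $\eta=e^{-n}$. For each set $S$ of $n$ actions, define $\pi_S$ by $w_{\pi_S}=2-\eta$ on $S$ and $w_{\pi_S}=\eta$ off $S$. Let $\Pi$ consist of $\mu$ and all the $\pi_S$. Then $D\le e^n$ and $|\Pi|\le4^n$, so for fixed $\delta$ the error term in (2) is $O(\sqrt n)$.

Every sample lies in some $S$, and that $\pi_S$ has smaller CE than $\mu$. Therefore $\pi^*\ne\mu$, and with probability one
$$J(\pi^*)=\tfrac12\log\bigl(\eta(2-\eta)\bigr)\le-\tfrac12(n-\log2).$$
Since $J^\circ=J(\mu)=0$, the second inequality in (2) again fails for large $n$.

## 6 Discussion and conclusion

*Why avoid uniform convergence?* Uniform convergence at the stated rate would imply all of (2), so Section 5 rules it out. It is also more than we need. A bad policy only has to lose to the best one, and its objective value need not be estimated accurately.

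*Does the floor weaken the guarantee on the learned policy?* No. The lower bound on $\mathbb E_{\pi^*}r-\mathbb E_\mu r$ is the one stated in [1]. It allows hidden confounders, unbounded importance weights and a logging policy outside the class.

## Appendix A Related work

The objective, the bound $\Delta\ge J$ and the exponential moment bound in (3) come from [1]; we reprove both bounds. Logarithmic lower bounds on expected reward go back at least to Dayan and Hinton [3]. Liang and Vlassis [4] develop the objective for recommender systems, and Aouali and Sakhi [5] study its optimization landscape.

Comparing each candidate with the best one through an exponential moment is Chernoff's method [6], as used by Barron and Cover [7] and Zhang [8]. The power series step in (4) is standard in proofs of Bennett's inequality [9]. Splitting a log-likelihood ratio at a logarithmic threshold appears in Wong and Shen [10]; see [11, 12] for more general comparisons of this kind.

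The closest general theory is that of Grünwald and Mehta [11], who bound excess risk for unbounded losses under central and witness conditions. Foster et al. [13, Proposition B.1] analyze unweighted maximum likelihood with a logarithmic $\chi^2$ term. Their bound is in Hellinger distance, and that term does not decay with $n$.

Our contribution is to combine the first moment bound in (3) with (4), which gives the additive rate directly, and to give the counterexamples. The identity behind Theorem 4 is Topsøe's compensation identity [14], also called the golden formula [15].

## Appendix B Proof of the statistical learning bound

Unmarked expectations are under $\mu$. By (1) and $\log w\le w-1$, every policy satisfies
$$\Delta(\pi)\ge\mathbb E[r(w_\pi-1)]\ge J(\pi).$$
Also $|\Delta(\pi)|\le1$. This proves the first inequality of Theorem 1 and shows that $J^\circ\le1$. The second inequality is trivial if $|\Pi|=1$, so assume $|\Pi|\ge2$.

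**Two moments.** Let $Z_\pi=r\log w_\pi$. Since $0\le r\le1$ and $2\log y\le y$ for $y>0$, we have
$$|Z_\pi|\le w_\pi-Z_\pi,\qquad e^{|Z_\pi|}\le w_\pi+1/w_\pi .$$
Taking expectations,
$$\mathbb E|Z_\pi|\le1-J(\pi),\qquad \mathbb Ee^{|Z_\pi|}\le1+D. \tag{3}$$

**One scalar inequality.** For real $u$ and $0\le t\le1$,
$$e^{tu}-1-tu\ \le\ t^2\bigl(e^{|u|}-1-|u|\bigr)\ \le\ t^2\bigl(|u|+e^{1-b+b|u|}\bigr). \tag{4}$$
The first step compares power series term by term. For the second, use $e^{|u|}\le1+2|u|$ if $|u|\le1$. If $|u|>1$, use $|u|\le1-b+b|u|$, which holds because $b\ge1$.

**One comparison.** Fix $\pi^\circ\in\Pi$ with $J(\pi^\circ)=J^\circ$. For $\pi\in\Pi$, put
$$g=J^\circ-J(\pi)\ge0,\qquad U=\frac{Z_\pi-Z_{\pi^\circ}}{2b}.$$
By convexity, $e^{b|U|}\le\frac12(e^{|Z_\pi|}+e^{|Z_{\pi^\circ}|})$. So (3) and the definition of $b$ give
$$\mathbb EU=-\frac g{2b},\qquad \mathbb E|U|\le\frac{2-2J^\circ+g}{2b},\qquad \mathbb Ee^{1-b+b|U|}\le e^{1-b}(1+D)=e^{-b/2}\le\frac1b .$$
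Insert these into (4). For $0<t\le\frac12$,
$$\mathbb Ee^{tU}\le1-\frac{tg}{2b}+\frac{t^2(4-2J^\circ+g)}{2b}\le\exp\Bigl(-\frac t{4b}\bigl[g-4t(2-J^\circ)\bigr]\Bigr).$$

The logging probabilities cancel in $U$, so its sample values satisfy
$$\sum_{i=1}^nU_i=\frac n{2b}\bigl({\rm CE}(\pi^\circ;r)-{\rm CE}(\pi;r)\bigr).$$
This sum is nonnegative if $\pi^*=\pi$. Markov's inequality and independence therefore give
$$\mathbb P(\pi^*=\pi)\le(\mathbb Ee^{tU})^n.$$
The right side is at most $e^{-L}=\delta/|\Pi|$ whenever $g>4t(2-J^\circ)+4bL/(nt)$. By a union bound over such $\pi$, with probability at least $1-\delta$,
$$J^\circ-J(\pi^*)\le4t(2-J^\circ)+\frac{4bL}{nt}. \tag{5}$$

**The choice of $t$.** If $J^\circ-\varepsilon\le-1$, there is nothing to prove. Otherwise $J^\circ>-1$ and $\varepsilon<2$, so we may take $t=L/\sqrt n\le\varepsilon/32<\frac12$. Since $D\ge1$ and $L\ge\log2$, we have
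$$b\le2\log D+2+2\log2\le2\log D+5L.$$
Then (5) gives
$$J^\circ-J(\pi^*)\le\frac{12L+4b}{\sqrt n}\le\varepsilon.\qquad\blacksquare$$

## Appendix C Proof of the bounds without the floor

Again we may assume $|\Pi|\ge2$.

For (a), the last step of Appendix B used only $J^\circ\ge-1$ and $L/\sqrt n\le\frac12$. These are now the hypotheses.

For (b), Jensen's inequality and (3) give $|J(\pi)|\le\log(1+D)=b/2-1$ for all $\pi\in\Pi$. Hence $2-J^\circ\le b$ and $J^\circ-J(\pi^*)\le b$. If $\sqrt{L/n}>\frac12$, the latter inequality already gives the claim. Otherwise take $t=\sqrt{L/n}$ in (5). The value of $C$ follows from
$$b\sqrt L\le\sqrt{\min\{b,L\}}\,(b+L)\le6\sqrt{\min\{b,L\}}\,(\log D+L).\qquad\blacksquare$$

## Appendix D Proofs of the IML properties

By (1) and $-\log w\ge1-w$, the variable $-\log w$ has an integrable negative part and a nonnegative mean. This holds for any logging policy and any target policy. In particular, $K(\pi)\ge0$.

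*Proof of Theorem 4.* Given $x$, the logged action has law $\bar\mu(\cdot\mid x)$. Hence
$$\mathbb E_\mu\log(\bar\mu/\pi)=\mathbb E\,{\rm KL}(\bar\mu\|\pi),\qquad \mathbb E_\mu\log(1/\bar\mu)=\mathbb EH(\bar\mu).$$
Both $\mu$ and $\bar\mu$ are almost surely positive at the logged action. Now take expectations in
$$\log\frac\mu\pi=\log\frac\mu{\bar\mu}+\log\frac{\bar\mu}\pi,\qquad \log\frac1{\bar\mu}=\log\frac1\mu+\log\frac\mu{\bar\mu}.$$
Each term is nonnegative or is covered by the observation above, with $\mu$ or $\bar\mu$ as the logging policy. The expectations therefore lie in $[0,\infty]$ and may be added. $\blacksquare$

*Proof of Lemma 3.* For the first claim, take expectations in $0\le(w-\bar w)r\le w-\bar w$ and use (1). For the second,
$$\mathbb V_\mu((w-1)r)\le\mathbb E_\mu(w-1)^2=\mathbb V_\mu(w-1)\le K(\pi)+B\le2K(\pi)+B,$$
and averaging $n$ independent terms divides the variance by $n$. $\blacksquare$
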